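# Stein's phenomenon in the critical two-dimensional case for linear functions of normal means restricted to a polyhedral convex cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two linear functions of a normal mean vector are estimated under quadratic loss. The covariance matrix is known, and the mean lies in a cone defined by linearly independent inequalities. We study the generalized Bayes estimator against the uniform prior in the critical case where the cone cuts the plane of interest in a two-dimensional set. The estimator is shown to be inadmissible unless this set is cut out by those inequalities which involve no nuisance parameter. The converse is proved, for any number of nuisance parameters, under a sign condition on the cone. In the critical case this gives an exact criterion for the positive orthant, the simple order and the tree order. The sign condition cannot be dropped. In one family of problems, the estimator is admissible in every dimension when the nuisance observations are nonnegatively correlated, and inadmissible in all large dimensions when they are negatively correlated. The inadmissibility proofs are not constructive, and the improvements cannot be detected by the unbiased estimator of risk.

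*AMS subject classification:* primary 62C15, 62F30; secondary 62C10

*Keywords:* Admissibility; Generalized Bayes estimator; Nuisance parameter; Order restriction; Phragmén–Lindelöf principle; Polyhedral convex cone; Stein's phenomenon

## 1. Introduction

The generalized Bayes estimator against the uniform prior is a standard smooth estimator of restricted normal means. Its admissibility was studied by Katz [10] for one nonnegative mean, by Blumenthal and Cohen [3] for two ordered means, and by Cohen and Sackrowitz [7] for the larger of two ordered means. Hartigan [8] showed that it improves on the unrestricted estimator over a convex set. For polyhedral cones, Tsukuma and Kubokawa [20] proved that it is minimax, that it is inadmissible in three or more dimensions, and that it is admissible for two nonnegative or two ordered means. Often, however, only a few linear functions of the means are wanted. Minimaxity in that situation was treated by Kubokawa [11] and by Kubokawa and Strawderman [12]. This paper asks whether dimension two remains free of Stein's phenomenon when the restrictions also involve nuisance parameters.

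Let $X\sim\mathcal N_p(\theta,I_p)$, where $\theta$ belongs to

$$P=\{\theta\mid r_i^t\theta\ge0,\ i=1,\dots,q\}\tag{1.1}$$

and $R=(r_1,\dots,r_q)^t$ has rank $q$. Up to a translation and a change of sign, these are the cones of [20]. They include

(A) the positive orthant, $\theta_i\ge0$ for all $i$;

(B) the simple order, $\theta_1\le\dots\le\theta_p$;

(C) the tree order, $\theta_1\le\theta_i$ for all $i\ge2$.

Let $V$ be the plane spanned by the coefficient vectors of the two functions of interest, and let $N=V^\perp$. Write $x=x_V+x_N$ for the orthogonal decomposition. We estimate $\theta_V$ under the loss $\|\hat\theta_V-\theta_V\|^2$ by $\delta=(\delta^{\rm GB})_V$, where

$$\delta^{\rm GB}(x)=\frac1{m(x)}\int_P\xi\,\phi(x-\xi)\,d\xi,\qquad m(x)=\int_P\phi(x-\xi)\,d\xi,\tag{1.2}$$

and $\phi$ is the $\mathcal N_p(0,I_p)$ density.

*Throughout, $K=P\cap V$ is assumed to have nonempty interior in $V$.* We call this the critical case. The sections of $P$ parallel to $V$ then have quadratic area growth, which is the borderline of recurrence in the theory of Brown [5].

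Call a row $r_i$ *direct* if $r_i\in V$, that is, if its inequality involves no nuisance parameter. The results turn on the condition

$$K=\{z\in V\mid r_i^tz\ge0\text{ for every direct row }r_i\}.\tag{1.3}$$

It says that the other inequalities become redundant when $\theta_N=0$.

Section 2 proves that $\delta$ is inadmissible whenever (1.3) fails. Thus Stein's phenomenon occurs for the totals of two disjoint groups of nonnegative means, unless both groups are singletons. It also occurs for the grand mean and the linear trend of three or more ordered means.

Section 3 proves that (1.3) implies admissibility if $(RR^t)^{-1}$ has no positive off-diagonal entry. The same holds if $RR^t$ has none. Hence (1.3) is necessary and sufficient for (A), (B) and (C). For example, under the tree order, the estimator of the grand mean and one treatment effect $\theta_2-\theta_1$ is admissible for every $p$. The approximating priors in the proof are nonnegative, but they are built as oscillating signed mixtures of translates of the cone.

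Section 4 shows that (1.3) is not sufficient in general. We estimate $(\theta_1,\theta_2)$ under the restriction $\theta_1\ge\max(0,\theta_3,\dots,\theta_p)$, when the nuisance observations come in independent pairs with correlation $\tau$. If $\tau\ge0$, the estimator is admissible for any number of pairs. If $\tau<0$, it is inadmissible once the number of pairs is large. So admissibility in the critical case is not determined by the restricted space and the functions of interest alone. Three auxiliary lemmas are proved in Appendix A.

Brown's recurrence criterion [5], and the recent geometric tests derived from it by Roshka [17], concern estimation of the whole mean vector. Effects of nuisance parameters in unrestricted location problems were studied by Portnoy [14] and Berger [1,2]. The closest result is that of Berger [2], who showed that the best invariant estimator of two out of three location parameters is inadmissible under certain conditions on the density and the loss. That effect is absent for unrestricted normal means under quadratic loss. Here it is produced by the boundary of the parameter space.

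Two remarks on the formulation are in order. A known covariance matrix $\Sigma$ is reduced to $I_p$ by transforming $X$, $P$ and the functions of interest by $\Sigma^{-1/2}$. Also, admissibility does not depend on the positive definite quadratic form on $V$ used as the loss (Shinozaki [18]). Indeed, if $\delta+\psi$ dominates $\delta$ for the form $Q_1$, then $\delta+\varepsilon Q_2^{-1}Q_1\psi$ dominates it for $Q_2$ when $\varepsilon$ is small.

## 2. Inadmissibility

The letters $c$ and $C$ denote positive constants which may change from line to line. They never depend on the prior or on the large parameters $\rho$ and $Y$ below. Write $B(x,r)$ for a ball, $d(x)$ for the distance from $x$ to $P$, and $\nabla_V$ for the gradient along $V$. For a nonzero finitely supported measure $\pi$ on $P$, put

$$m_\pi(x)=\int\phi(x-\xi)\,\pi(d\xi),\qquad H=\frac{m_\pi}{m},\qquad \mathcal E(\pi)=\int m\,\|\nabla_V\sqrt H\|^2dx .$$

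We first collect some elementary facts. Every $x$ has a unique representation

$$x=\theta-\nu,\qquad\theta\in P,\quad\nu=\sum_i\mu_i(x)r_i,\quad\mu_i(x)\ge0,\quad\mu_i(x)\,r_i^t\theta=0 .$$

Here $\theta$ is the projection of $x$ onto $P$ and $\|\nu\|=d(x)$. The multipliers $\mu_i$ are Lipschitz and positively homogeneous. For arbitrary $\theta$ and $\nu$, define

$$M_\pi(\theta,\nu)=\int e^{-\nu^t\xi}\phi(\theta-\xi)\,\pi(d\xi),\qquad M(\theta,\nu)=\int_Pe^{-\nu^t\xi}\phi(\theta-\xi)\,d\xi .$$

Then $H(\theta-\nu)=M_\pi(\theta,\nu)/M(\theta,\nu)$. If $\nu^t\theta=0$, we have, also for complex $\nu$,

$$m_\pi(\theta-\nu)=e^{-\nu^t\nu/2}M_\pi(\theta,\nu),\qquad m(\theta-\nu)=e^{-\nu^t\nu/2}M(\theta,\nu).\tag{2.1}$$

Suppose that $\theta\in P$, that $\nu$ is a nonnegative combination of the rows with $\nu^t\theta=0$, and that $\|v\|\le1$. Then

$$M_\pi(\theta+v,\nu)\le H(\theta+v),\qquad c(1+\|\nu\|)^{-p}\le M(\theta+v,\nu)\le1 .\tag{2.2}$$

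For the lower bound, integrate only over $\theta+\{\xi\in P\mid\|\xi\|\le(1+\|\nu\|)^{-1}\}$. In particular,

$$m(x)\ge c\,(1+d(x))^{-p}e^{-d(x)^2/2}.\tag{2.3}$$

Jensen's inequality gives $\exp(\|\delta^{\rm GB}(x)-x\|^2/4)\le C/m(x)$, so that

$$\|\delta^{\rm GB}(x)-\xi\|\le C(1+\|x-\xi\|)\quad\text{for }\xi\in P.\tag{2.4}$$

Finally, $m$ is log-concave (Prékopa [15]), so $x'\mapsto H(x')e^{\|x'-x\|^2/2}$ is convex. Hence

$$H(x)\le C\int_{B(x,1)}H,\qquad\|\nabla H(x)\|\le2\sup_{B(x,1)}H.\tag{2.5}$$

We use the following form of Stein's [19] necessary condition for admissibility. Its proof is in Appendix A.1.

**Lemma 2.1.** *If $\pi(\{0\})\le C\mathcal E(\pi)$ for all finitely supported $\pi$ on $P$, then $\delta$ is inadmissible.*

To verify this inequality, we show that at distance $e^\rho$ from the origin, $H$ must spread over a volume much larger than $\rho$ in the nuisance directions. This extra volume turns borderline recurrence into transience.

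Let $D=\{y\in N\mid r_i^ty\ge0\text{ whenever }r_i\in N\}$, and let $D^+$ be its closed $1$-neighbourhood in $N$. Every row outside $N$ is strictly positive on the interior of $K$. We can therefore fix $z_0\in K$ with $r_i^tz_0\ge\|r_i\|$ for all such rows. Put $\sigma(y)=y+\|y\|z_0$, so that $d(\sigma(y))\le1$ on $D^+$. With $K_1=K\cap B(0,1)$, define for $o\in K$

$$S_o(r)=\int_{D^+\cap B(0,r)}\int_{K_1}H(o+\sigma(y)+\omega)\,d\omega\,dy .$$

Fix a unit vector $z_*\in K$. We call $(\pi,o)$ *$(\rho,A)$-regular* if $o=tz_*$ with $t\ge e^\rho$, and

$$\int_{B(o,\rho^3)}m\|\nabla_V\sqrt H\|^2\le e^{-\rho/2},\qquad H\le\rho^A\ \text{ on }P\cap B(o,\rho^2).\tag{2.6}$$

**Lemma 2.2.** *Let $k\ge1$ and $0<\beta<2$ satisfy $k\beta>1$. Suppose that for each $A>0$ there are $c>0$ and $L\ge1$ such that, for all large $\rho$ and all $(\rho,A)$-regular pairs,*

$$S_o(L\rho^\beta)\ge c\,(\rho^\beta/r)^kS_o(r)-1,\qquad1\le r\le\rho^\beta .\tag{2.7}$$

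*Then $\delta$ is inadmissible.*

**Proof.** By Lemma 2.1 and homogeneity, it suffices to bound $\pi(\{0\})$ when $\mathcal E(\pi)\le1$. Fix $\gamma\in(1,k\beta)$. Let $\rho_j=Q^j\rho_0$, where first $Q$ and then $\rho_0$ will be chosen large, independently of $\pi$.

*Step 1: choice of centres.* For $z\in K$, let $g(z)$ be the function $(y,\omega)\mapsto\sqrt{H(z+\sigma(y)+\omega)}$, regarded as an element of $L^2(D^+\times K_1)$. Since $m\ge c$ at these points, $\int_K\|\nabla g\|^2dz\le C$.

The cone $K$ contains a sector with edge $\mathbb R_+z_*$. In the coordinates $u=\log\|z\|$ and the angle $\vartheta$ on this sector, the last bound gives

$$\iint(\|\partial_ug\|^2+\|\partial_\vartheta g\|^2)\,du\,d\vartheta\le C .$$

Also, the first integral in (2.6), taken at $o=tz_*$ and integrated over $t$, is at most $2\rho^3$. We can therefore choose $u_j\in[\rho_j,\rho_j+1]$ such that $\int\|\partial_\vartheta g(u_j,\vartheta)\|^2d\vartheta\le C$ and the first inequality in (2.6) holds for $\rho_j$ and $o_j=e^{u_j}z_*$.

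Join $o_j$ to $o_{j+1}$ by two arcs and a radial segment, and average over the angle of the segment. This gives

$$\|g(o_{j+1})-g(o_j)\|^2\le C\rho_{j+1}.\tag{2.8}$$

Put $Z_j=\sup_{r\ge\rho_j^\beta}(\rho_j^\beta/r)^kS_{o_j}(r)$.

*Step 2: if $Z_j<\rho_j^\gamma$, then $(\pi,o_j)$ is $(\rho_j,2k+13)$-regular.* Drop the index $j$. We have $S_o(2\rho^2)\le(2\rho^2)^k$. For $y\in D^+\cap B(0,2\rho^2)$, the planar convex set

$$\Omega_y=\{x\in B(o,\rho^3)\mid x_N=y,\ d(x)\le1\}$$

contains $o+\sigma(y)+K_1$. The Poincaré constant of a convex set is at most its squared diameter [13]. Hence

$$\int_{\Omega_y}H\le C\rho^{12}\Big\{\int_{K_1}H(o+\sigma(y)+\omega)\,d\omega+\int_{\Omega_y}\|\nabla_V\sqrt H\|^2\Big\}.$$

Integrating in $y$ and using (2.5), we get $H\le C\rho^{2k+12}$ on $P\cap B(o,\rho^2)$.

*Step 3: if $Z_j\ge\rho_j^\gamma$, then $Z_{j+1}\ge\rho_{j+1}^\gamma$.* Suppose not. By Step 2, (2.7) holds at $o_{j+1}$. Choose $r\ge\rho_j^\beta$ with $S_{o_j}(r)\ge\frac12(r/\rho_j^\beta)^k\rho_j^\gamma$. Since $\gamma>1$ and $\rho_0$ is large, (2.8) gives

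$$S_{o_{j+1}}(r)\ge\tfrac18(r/\rho_j^\beta)^k\rho_j^\gamma .$$

Use the definition of $Z_{j+1}$ if $r\ge\rho_{j+1}^\beta$, and (2.7) otherwise. In both cases $Z_{j+1}\ge c'Q^{k\beta}\rho_j^\gamma-1$, where $c'$ does not depend on $Q$. This exceeds $\rho_{j+1}^\gamma$ for large $Q$, a contradiction.

Since $\pi$ has finite support, $Z_j\le\|g(o_j)\|^2\to0$. Step 3 therefore forces $Z_0<\rho_0^\gamma$. On the other hand, $Z_0\ge c\,\pi(\{0\})$ because $\|o_0\|\le e^{\rho_0+1}$. This is the required bound. □

The next lemma describes $H$ near a regular centre. The energy bound (2.6) gives direct information only within distance about $\sqrt\rho$ of $P$. Part (iii) extends this range beyond $\rho$ by analytic continuation.

**Lemma 2.3.** *Fix $A$, and put $A'=A+2p+1$ and $G=\log(H+\rho^{-2p})$. For all large $\rho$ and all $(\rho,A)$-regular pairs, the following hold.*

(i) *$H+\|\nabla H\|\le\rho^{A'}$ on $B(o,\rho^2/2)$.*

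(ii) *$|H(x)-H(x')|\le e^{-c\rho}$ if $x-x'\in V$ and both points lie in $B(o,\rho^2/4)$, within distance $\sqrt\rho/2$ of $P$.*

(iii) *$|H(x)-H(x')|\le\exp(-\rho^{1/20})$ if $x-x'\in V$ and $x,x'\in B(o,\rho^{7/5})$.*

(iv) *$\mu_i(x)\,|r_i^t\nabla G(x)|\le C\log\rho$ on $B(o,\rho^{7/5})$.*

**Proof.** (i) Projection onto $P$ does not increase the distance to $o$. Apply (2.2) and then (2.5).

(ii) On the $1$-neighbourhood of the convex set in question, $m\ge e^{-\rho/6}$ by (2.3). By (2.6) and (i), the integral of $\|\nabla_VH\|^2$ over this neighbourhood is at most $e^{-\rho/4}$. Average over the translates of the segment $[x,x']$ by vectors of length at most $\epsilon\le1$. This gives

$$|H(x)-H(x')|\le2\epsilon\rho^{A'}+C\rho^2\epsilon^{-p/2}e^{-\rho/8}.$$

Take $\epsilon=e^{-\rho/(8p)}$.

(iii) By subdividing the segment, it suffices to prove the bound $\exp(-c\rho^{1/10})$ when $v=x'-x$ has length at most one. Put $\ell=\sqrt\rho/4$. If $d(x)\le\ell$, use (ii). Otherwise write $x=\theta-d(x)\nu$, where $\theta$ is the projection of $x$ onto $P$, and consider

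$$F(\lambda)=M_\pi(\theta+v,\lambda\nu)M(\theta,\lambda\nu)-M_\pi(\theta,\lambda\nu)M(\theta+v,\lambda\nu).$$

This function is analytic. Since $\nu^t\xi\ge0$ on $P$, it satisfies $|F|\le2\rho^{A'}$ for $\operatorname{Re}\lambda\ge0$. By (ii), $|F|\le e^{-c\rho}$ on $[\ell/2,\ell]$.

In the right half-plane slit along this segment, the harmonic measure of the slit at a real point $\lambda\ge\ell$ is at least $c\ell/\lambda$. To see this, compare it with the bounded function $\int_{1/2}^1\log|(\lambda+\ell u)/(\lambda-\ell u)|\,du$. The maximum principle for $\log|F|$ now gives

$$|F(d(x))|\le2\rho^{A'}\exp\{-c\rho^{3/2}/d(x)\}.$$

Use $d(x)\le\rho^{7/5}$, and divide by the two factors $M$, which are bounded below in (2.2).

(iv) Write $x=\theta-\nu$ and assume $\mu_i=\mu_i(x)>0$. A differentiable convex function $f\le b$ on $[-\mu_i,\mu_i]$ satisfies $\mu_i|f'(0)|\le b-f(0)$. Apply this to $\log M_\pi(\theta,\nu-sr_i)$ and $\log M(\theta,\nu-sr_i)$ as functions of $s$. By (2.2),

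$$\mu_i|r_i^t\nabla\log H(x)|\le C\log\rho-\log H(x).$$

Multiplication by $H/(H+\rho^{-2p})$ gives the claim. □

**Theorem 2.1.** *In the critical case, if (1.3) fails, then $\delta$ is inadmissible.*

**Proof.** Choose $z\in V\setminus K$ satisfying all the direct inequalities. Join it by a segment to an interior point of $K$ that is not collinear with it. The segment leaves $K$ at a nonzero point, whose direction we take as $z_*$. Let

$$T=\{x\mid r_i^tx\ge0\text{ whenever }r_i^tz_*=0\}.$$

Then $z\notin T$, so $T\cap V$ is not cut out by direct rows.

Let $\mu_i^T$ be the multipliers for the cone $T$. For regular pairs with $\rho$ large, the remaining rows satisfy $r_i^to\ge ce^\rho$. Hence $\mu_i(o+x)=\mu_i^T(x)$ for $\|x\|\le\rho^{7/5}$.

Fix $A$. Call a subspace $U\supset V$ *flat* if, for every $0<b<7/5$,

$$\sup\{|G(o+x+v)-G(o+x)|:\ v\in U,\ \|x\|,\|v\|\le\rho^b\}\to0$$

as $\rho\to\infty$, uniformly over regular pairs. By Lemma 2.3(iii), $V$ is flat.

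Suppose that $U$ is flat and $\mu_i^T(v)>0$ for some $v\in U$. We claim that $U+\mathbb Rr_i$ is flat. Take $b<b'<7/5$ and $\lambda=\rho^{b'}$. For $\|x\|,|s|\le C\rho^b$, we have $\mu_i(o+\lambda v+x+sr_i)\ge c\lambda$. By Lemma 2.3(iv),

$$|G(o+\lambda v+x+sr_i)-G(o+\lambda v+x)|\le C\rho^{b-b'}\log\rho .$$

Since $U$ is flat, removing $\lambda v$ from both arguments changes the left side by $o(1)$. This proves the claim.

Now let $U$ be a maximal flat subspace. For $v\in U$, the vector $\nu=\sum\mu_i^T(v)r_i$ involves only rows lying in $U$, and $\|\nu\|^2=-\nu^tv$. If $v$ satisfies the inequalities of $T$ whose rows lie in $U$, it follows that $\nu=0$ and $v\in T$. Thus $T\cap U$ is cut out by linearly independent rows lying in $U$.

It follows that $U\ne V$ and that $T\cap U$ has nonempty interior in $U$. Choose a vector in $(T\cap U)\setminus V$ and normalize its $N$-component. This gives a unit vector $y_*\in D\cap U$, because every row in $N$ is a row of $T$.

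Put $\beta=6/5$. For $\|y\|\le\rho^\beta$, $0\le s\le\rho^\beta$ and $\omega\in K_1$, flatness gives

$$H(o+\sigma(y+sy_*)+\omega)\ge\tfrac12H(o+\sigma(y)+\omega)-\rho^{-2p}.$$

Translate $D^+\cap B(0,r)$ by $sy_*$ for $s=0,2r,4r,\dots\le\rho^\beta$. There are at least $\rho^\beta/(2r)$ translates. They do not overlap, and they lie in $D^+\cap B(0,2\rho^\beta)$. Summing over them gives (2.7) with $k=1$, and Lemma 2.2 completes the proof. □

**Remark 2.1.** For a smooth $V$-valued function $\psi$, the unbiased estimator of the risk difference between $\delta+\psi$ and $\delta$ is $2\operatorname{div}_V(m\psi)/m+\|\psi\|^2$. Suppose that it is nowhere positive. Integration by parts on any plane parallel to $V$ then gives $\int m\chi^2\|\psi\|^2\le16\int\|\nabla\chi\|^2$ for all compactly supported Lipschitz $\chi$. Logarithmic cutoffs force $\psi=0$. So this method cannot establish Theorem 2.1 or Theorem 4.1(ii).

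## 3. Admissibility

Let $J$ be the index set of the rows which are not direct, and put $n=|J|$. We consider the sign condition

$$\{(RR^t)^{-1}\}_{ij}\le0\quad\text{for all }i\in J\text{ and all }j\ne i.\tag{3.1}$$

We use the method of Blyth [4], with a logarithmic cutoff along $V$ as in Brown and Hwang [6]. The difficulty is the cutoff along $N$. Any error it causes is repeated along an exponentially long part of the boundary, so it must leave the Bayes estimator of $\theta_V$ almost exactly unchanged.

The starting point is that for $b\in P\cap N$, the prior $e^{b^t\xi}1_{P+b}(\xi)$ gives exactly the estimator $\delta$. Positive mixtures of these priors do not decay in all directions of $N$. We therefore use signed mixtures, with the weight provided by the next lemma. Its proof is in Appendix A.2.

**Lemma 3.1.** *For $1<\alpha<2$, there are a real function $f$ on $(0,\infty)$ and constants $k\ge2$, $c_0>0$ such that:*

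(i) *$\int_0^\infty e^{c_0t^\alpha}|f(t)|\,dt<\infty$;*

(ii) *$f>0$ near zero, $\int_0^sf>0$ for all $s>0$, and $\int_0^\infty f=1$;*

(iii) *for $\eta\ge0$,*

$$c(1+\eta)^{-k}\le\int_0^\infty e^{t\eta}f(t)\,dt\le C(1+\eta)^{-k},\qquad\int_0^\infty e^{-t\eta}|f(t)|\,dt\le C(1+\eta)^{-k}.$$

Assume (1.3) and (3.1). Let $b_i=\sum_j\{(RR^t)^{-1}\}_{ij}r_j$ be the dual basis, so that $r_j^tb_i=1\{i=j\}$. Rescale the rows so that $\|b_i\|=1$.

By (1.3) and Farkas' lemma, every $(r_j)_V$ is a nonnegative combination of direct rows. So $(b_i)_V$ lies in the span of the direct rows. For $i\in J$, the vector $b_i$ is orthogonal to this span, and hence $b_i\in N$.

Let $N_0$ be the orthogonal complement in $N$ of $\{b_i\mid i\in J\}$, and let $\xi_0$ denote the projection of $\xi$ onto $N_0$. These $b_i$ and the direct rows span the row space, so $N_0\subset\ker R$. Put $s_i=r_i^t\xi$ and $\eta_i=b_i^t\xi$. Since $\eta_i=\sum_j(b_i^tb_j)s_j$, condition (3.1) gives

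$$\eta_i\le s_i\quad\text{on }P,\qquad i\in J.\tag{3.2}$$

**Lemma 3.2.** *Assume (1.3) and (3.1). For large $Y$, put $W=Y^{4n+1}$. There are functions $\pi_Y$, vanishing outside $P$, such that*

$$0\le\pi_Y(\xi)\le Ce^{-\|\xi_0\|^2}\prod_{i\in J}(1+|\eta_i|/Y)^{-2}\tag{3.3}$$

*and $\pi_Y\to e^{-\|\xi_0\|^2}$ in the interior of $P$ as $Y\to\infty$. Moreover, the function*

$$\Delta(x)=\int(\xi_V-\delta(x))\,\pi_Y(\xi)\phi(x-\xi)\,d\xi$$

*satisfies $\|\Delta(x)\|\le e^{-cW^2}$ whenever $d(x)\le\sqrt W$.*

**Proof.** Take $f$ from Lemma 3.1, with $\alpha$ determined by $W^{2-\alpha}=\sqrt Y$. This $\alpha$ depends only on $n$. Put $\Phi(s,\eta)=\int_0^se^{t\eta}f(t)\,dt$ and

$$\pi_Y(\xi)=1_P(\xi)\,e^{-\|\xi_0\|^2}\prod_{i\in J}1\{\eta_i\le W\}\,\Phi\big(\min(Ys_i,W),\,\eta_i/Y\big).$$

The pointwise limit is immediate.

*Positivity.* By (3.2), the bound (3.3) follows once we show that

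$$0\le\Phi(s,\eta)\le C(1+|\eta|)^{-2}\quad\text{for }0\le s\le W,\ \eta\le s/Y.\tag{3.4}$$

For $\eta\le0$, integrate by parts and use Lemma 3.1(ii) for the lower bound, and use (iii) for the upper bound.

Next, choose $s_0>0$ with $f>0$ on $(0,s_0]$. Then $\Phi\ge0$ for $s\le s_0$. On $s\ge s_0$, as $\eta\to0$, $\Phi(s,\eta)$ converges uniformly to $\int_0^sf$, which has a positive infimum there. So (3.4) holds for $0\le\eta\le\eta_0$, where $\eta_0>0$ does not depend on $Y$.

Finally, let $\eta_0\le\eta\le s/Y$. Then $\eta\le s^{\alpha-1}/\sqrt Y\le c_0s^{\alpha-1}/2$, so that

$$\int_s^\infty e^{t\eta}|f(t)|\,dt\le Ce^{-c_0s^\alpha/2}\le Ce^{-c_0(Y\eta)^\alpha/2}.$$

For large $Y$, this is less than half the lower bound in Lemma 3.1(iii), uniformly in $\eta\ge\eta_0$. This proves (3.4).

*The bound on $\Delta$.* Fix $x$ with $d(x)\le\sqrt W$, and let $I=\{i\in J\mid r_i^tx\ge W/2\}$. Let $P'$ be the cone obtained by deleting the inequalities in $I$. Let $\delta'$ be the corresponding uniform-prior estimator of $\theta_V$. Define the signed function

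$$\pi'(\xi)=1_{P'}(\xi)\,\kappa(\xi)\prod_{i\in J\setminus I}\int_0^{W/Y}1\{t_i\le s_i\}\,e^{t_i\eta_i}\,Yf(Yt_i)\,dt_i,$$

where

$$\kappa(\xi)=e^{-\|\xi_0\|^2}\prod_{i\in I}1\{\eta_i\le W\}\,\Phi(W,\eta_i/Y).$$

For a small constant $\epsilon>0$, on the ball $B(x,\epsilon W)$ we have $s_i\ge W/4$ for $i\in I$ and $s_i\le W$ for $i\in J\setminus I$. On this ball, therefore, $P'$ agrees with $P$, and $\pi'=\pi_Y$ by (3.2).

The function $\kappa$ is bounded by (3.4). Also $b_i^tx\le W$ for $i\in J\setminus I$, by (3.2) and $d(x)\le\sqrt W$. Hence

$$|\pi'(\xi)|\le C\exp\{C(W/Y)(W+\|\xi-x\|)\}.$$

For large $Y$, it follows that

$$\int(1+\|\xi-x\|)\,|\pi_Y-\pi'|(\xi)\,\phi(x-\xi)\,d\xi\le e^{-cW^2}.\tag{3.5}$$

Since $m(x)\ge e^{-W}$ by (2.3), we also have $\|\delta'(x)-\delta(x)\|\le e^{-cW^2}$.

Now $\pi'$ is a signed mixture of the functions $\kappa(\xi)e^{b^t\xi}1_{P'+b}(\xi)$, where $b=\sum_{i\in J\setminus I}t_ib_i\in N$. The substitution $\xi=\xi'+b$ gives

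$$\int_{P'+b}(\xi_V-\delta'(x))\kappa(\xi)e^{b^t\xi}\phi(x-\xi)\,d\xi=e^{b^tx+\|b\|^2/2}\int_{P'}(\xi'_V-\delta'(x))\kappa(\xi'+b)\phi(x-\xi')\,d\xi'.$$

The function $\kappa$ depends only on the projection onto $N_0+\operatorname{span}\{b_i\mid i\in I\}$. This subspace is orthogonal to $V$, and $P'$ is invariant under translation along it. So $\kappa(\xi'+b)$ and $\xi'_V$ are independent under the posterior for $P'$, and the last integral vanishes. Thus

$$\int(\xi_V-\delta'(x))\pi'(\xi)\phi(x-\xi)\,d\xi=0 .$$

Combining this with (2.4), (3.5) and the bound on $\delta'-\delta$ proves the lemma. □

**Theorem 3.1.** *In the critical case, $\delta$ is admissible if (1.3) and (3.1) hold. It is also admissible if every row lies in $V$ or in $N$.*

**Proof.** In the first case, take $\pi_Y$ from Lemma 3.2. In the second, $P=K+D$ is an orthogonal product, and we take $\pi_Y=1_P\,e^{-\|\xi_N\|^2}$, for which $\Delta=0$. In both cases, with $W=Y^{4n+1}$ and uniformly in $z\in V$,

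$$\int_N\pi_Y(z+y)\,dy\le CY^n,\qquad\int_{\|y\|>e^W/2}\pi_Y(z+y)\,dy\le CY^{n+1}e^{-W}.\tag{3.6}$$

Put $\ell(x)=\frac12\log(1+\|x_V\|^2)$ and $h=\exp(-\ell^2/\sqrt W)$. Then $\|\nabla\log h\|\le2\ell e^{-\ell}/\sqrt W\le1$, so that

$$\frac{(h(x)-h(\xi))^2}{h(\xi)}\le Ce^{C\|x-\xi\|}\,h_1(\xi),\qquad h_1=\frac{h\,(1+\ell)^2e^{-2\ell}}{W}.$$

For radial functions on $V$, the area element is a constant multiple of $e^{2\ell}d\ell$. Hence $\int_Vh\le e^{2\sqrt W}$ and $\int_Vh_1\le CW^{-1/4}$ for large $W$.

Suppose that the risk of $\delta+\psi$ is nowhere larger than that of $\delta$ on $P$, where $\psi$ takes values in $V$. Then

$$a(\theta):=E_\theta\|\psi(X)\|^2\le2E_\theta[\psi(X)^t(\theta_V-\delta(X))].$$

By (2.4), $a$ is bounded on $P$. Put $I_Y=\int a\,h\,\pi_Y$, which is finite. Then

$$\tfrac12I_Y\le\iint\psi(x)^t(\xi_V-\delta(x))\{h(\xi)-h(x)\}\pi_Y(\xi)\phi(x-\xi)\,d\xi\,dx+\int h\,\psi^t\Delta\,dx.\tag{3.7}$$

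By the Cauchy–Schwarz inequality, (2.4) and (3.6), the first term is at most $C(I_YY^nW^{-1/4})^{1/2}=C(I_YY^{-1/4})^{1/2}$.

For the second term, let $\Omega=\{x\mid d(x)\le\sqrt W,\ \|x_N\|\le e^W\}$. Since $a$ is bounded, the integral of $\|\psi\|^2$ over any unit ball meeting $\Omega$ is at most $Ce^W$. Hence $\int_\Omega h\|\psi\|\le e^{CW}$, and $\Omega$ contributes at most $e^{CW-cW^2}$.

By Hölder's inequality and (3.6), the complement of $\Omega$ contributes at most

$$C\int h(\xi)\pi_Y(\xi)\,\{\Pr\nolimits_\xi(X\notin\Omega)\}^{1/4}d\xi\le CY^{n+1}e^{2\sqrt W-W/16}.$$

Thus (3.7) gives $I_Y\to0$. By Fatou's lemma, $a=0$ almost everywhere on $P$. Hence $\psi=0$ almost everywhere. □

**Corollary 3.1.** *Suppose that $RR^t$ or $(RR^t)^{-1}$ has no positive off-diagonal entry. In the critical case, $\delta$ is admissible if and only if (1.3) holds. This applies to the restrictions (A), (B) and (C).*

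**Proof.** By Theorems 2.1 and 3.1, only sufficiency under the assumption on $RR^t$ remains. For $j\in J$, condition (1.3) gives $(r_j)_V=\sum\lambda_ir_i$ with direct rows $r_i$ and $\lambda_i\ge0$. Then $\|(r_j)_V\|^2=\sum\lambda_ir_i^tr_j\le0$. So $r_j\in N$, and Theorem 3.1 applies.

The assumption on $RR^t$ holds for (A) and (B). For (C), $(RR^t)^{-1}=I_{p-1}-\mathbf 1\mathbf 1^t/p$. □

**Remark 3.1.** In the critical case, the criterion has the following consequences.

(a) Under (A), the estimator of the totals of two disjoint groups of means is admissible exactly when both groups are singletons. Here $K$ is a quadrant, so (1.3) requires two direct rows.

(b) Under (B) with $p\ge3$, the estimator is inadmissible, except when $p=3$ and $V$ is the plane of contrasts. Indeed, admissibility requires every row to lie in $V$ or $N$. Consecutive rows are not orthogonal, so all rows lie in the same subspace. That subspace cannot be $N$, because $\ker R$ is a line. This covers $(\theta_1,\theta_p)$, $(\theta_{p-1},\theta_p)$, and the grand mean together with the linear trend.

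(c) Under (C), the estimator is admissible exactly when $V$ corresponds to two effects $\theta_i-\theta_1$ and $\theta_k-\theta_1$, or to one such effect and the grand mean. In these cases the other rows project to $(r_i+r_k)/3$ and $r_i/2$, respectively. Conversely, if (1.3) holds with only one direct row, the orthogonal complement of that row in $V$ lies in $\ker R$.

## 4. A transition at zero correlation

Let $p=2+2n$. Suppose that $X_1$, $X_2$ and the $n$ pairs $(X_3,X_4),\dots,(X_{p-1},X_p)$ are independent. All variances equal one, and each pair has the known correlation $\tau\in(-1,1)$. We estimate $(\theta_1,\theta_2)$ under the restriction

$$\theta_1\ge\max(0,\theta_3,\dots,\theta_p).\tag{4.1}$$

After standardization, $V$ is spanned by the coordinate vectors $e_1,e_2$, and the rows are

$$r_0=e_1,\qquad r_i=e_1+y_i,\quad i=1,\dots,2n.$$

Here $y_1,\dots,y_{2n}$ is a basis of $N$ whose Gram matrix $\Gamma$ is the covariance matrix of $(X_3,\dots,X_p)$. The set $K$ is a half-plane, and (1.3) holds for every $\tau$.

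The case $\tau<0$ rests on a Phragmén–Lindelöf estimate in two complex variables. Its proof is in Appendix A.3.

**Lemma 4.1.** *For $0<a<1$, let $E\subset\mathbb C^2$ be the union of $\mathbb R^2$ and the three sets*

$$\{\operatorname{Re}w_1\le0,\ \operatorname{Re}w_2\le0\},\quad\{w_2\in[0,\infty),\ \operatorname{Re}w_1\le aw_2\},\quad\{w_1\in[0,\infty),\ \operatorname{Re}w_2\le aw_1\}.$$

*There is $\epsilon=\epsilon(a)>0$ with the following property. Let $s$ be plurisubharmonic on $\mathbb C^2$. On the ball $\|w\|\le W$, suppose that $s(w)\le\|w\|^2$, and that $s(w)\le0$ for $w\in E$. Then, on this ball,*

$$s(w)\le2\|w\|^2(\|w\|/W)^\epsilon .$$

The lemma fails at $a=0$, as the function $s(w)=(\operatorname{Re}w_1)_+|\operatorname{Im}w_1|$ shows.

**Theorem 4.1.** *In the problem (4.1), the following hold for the uniform-prior estimator of $(\theta_1,\theta_2)$.*

(i) *If $\tau\ge0$, it is admissible for every $n$.*

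(ii) *If $\tau<0$, there is $n_0(\tau)$ such that it is inadmissible for every $n\ge n_0(\tau)$.*

**Proof.** (i) The dual basis is $b_i=\sum_j(\Gamma^{-1})_{ij}y_j$ for $i\ge1$, and $b_0=e_1-\sum_{i\ge1}b_i$. For distinct $i,j\ge1$, the product $b_i^tb_j$ equals $0$ or $-\tau/(1-\tau^2)$. Also $b_i^tb_0=-1/(1+\tau)$. So (3.1) holds, and Theorem 3.1 applies.

(ii) Put $a=-\tau$, take $\epsilon$ from Lemma 4.1, and let $\beta=\epsilon/\{12(2+\epsilon)\}$. This exponent does not depend on $n$, although the constants below may. We verify (2.7) with $z_*=e_2$ and $k=2n$. Lemma 2.2 then gives inadmissibility whenever $2n\beta>1$.

Here $D^+=N$. For a $(\rho,A)$-regular pair, define

$$u(y)=m_\pi(o+\rho^{1/4}e_1+y).$$

This function extends to an entire function of $y$. By Lemma 2.3(i),

$$|u(y)|\le\rho^{A'}e^{\|\operatorname{Im}y\|^2/2}\quad\text{for }\|y\|\le\rho.\tag{4.2}$$

*Step 1: factorization at complex points.* Let $F(x)=m_\pi(o+x)-m(o+x)u(x_N)$. For real $x$ with $\|x\|\le\rho^{1/5}$, we have $m(o+\rho^{1/4}e_1+x_N)\ge1-e^{-c\sqrt\rho}$. Lemma 2.3(ii) therefore gives

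$$|H(o+x)-u(x_N)|\le e^{-c\sqrt\rho},\tag{4.3}$$

and the same bound holds for $|F(x)|$. For complex $x$ with $\|x\|\le\rho^{1/5}$, we have $|F(x)|\le\exp(C\rho^{2/5})$.

Given a complex $x$ with $\|x\|\le\rho^{1/5}/20$, consider the complex line through $\operatorname{Re}x$ in the direction $\operatorname{Im}x$. In this line, take the half-disc of radius $\rho^{1/5}/2$ with centre $\operatorname{Re}x$ and real diameter. The diameter has harmonic measure at least $1/2$ at $x$. Hence

$$|F(x)|\le e^{-c\sqrt\rho}\quad\text{for complex }x\text{ with }\|x\|\le\rho^{1/5}/20.\tag{4.4}$$

*Step 2: a lower bound for $|M|$.* Let $\theta\in P$ satisfy $r_1^t\theta=0$, and let $\nu=\mu_1r_1+\mu_2r_2$ with $\mu_2\,r_2^t\theta=0$. We claim that there is a constant $\mu_*$ such that

$$|M(o+\theta,\nu)|\ge\frac c{(1+|\mu_1|)(1+|\mu_2|)}\tag{4.5}$$

whenever $\operatorname{Re}\mu_1\ge\mu_*$ and either $\mu_2\in[0,\infty)$ or $\operatorname{Re}\mu_2\ge\mu_*$.

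Write a point of $P$ as $\xi'+s_1b_1+s_2b_2$, where $\xi'$ lies in the face $r_1^t\xi'=r_2^t\xi'=0$. Integrating out $\xi'$ gives

$$M(o+\theta,\nu)=\int_0^\infty\!\!\int_0^\infty e^{-\mu_1s_1-\mu_2s_2}\,g(s_1,s_2)\,ds_1ds_2 .$$

Put $s_*=r_2^t\theta$. The function $g$ and its derivatives up to order two are bounded by $C\exp\{-cs_1^2-c(s_2-s_*)^2\}$. Also $g(0,s_2)\ge c$ for $s_*\le s_2\le s_*+1$.

If $\mu_2\ge0$, integration by parts in $s_1$ gives $|\mu_1M|\ge(c-C/\mu_*)/(1+\mu_2)$. If $\operatorname{Re}\mu_2\ge\mu_*$, then $s_*=0$, and integration by parts in both variables gives $|\mu_1\mu_2M|\ge c-C/\mu_*$. A large $\mu_*$ proves (4.5).

For such $\theta$ and $\nu$ of size $O(\rho^{1/6})$, we also have $|M_\pi(o+\theta,\nu)|\le\rho^A$. Combining (2.1), (4.4) and (4.5) yields

$$|u(\theta_N-\mu_1y_1-\mu_2y_2)|\le\rho^{A'}.\tag{4.6}$$

*Step 3: boundedness on complex discs.* Fix a real $y'\in\operatorname{span}(y_3,\dots,y_{2n})$ with $\|y'\|=O(\rho^\beta)$. Put $z=\max(0,-y_3^ty',\dots,-y_{2n}^ty')$ and

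$$\theta(t)=ze_1+y'-\frac z{1-a}(y_1+y_2)+t(ay_1+y_2),\qquad t\ge0 .$$

Then $\theta(t)\in P$, $r_1^t\theta(t)=0$ and $r_2^t\theta(t)=(1-a^2)t$. With $a_*=\mu_*/(1-a)$, define

$$f(w)=u\big(\theta(0)_N+(w_1-a_*)y_1+(w_2-a_*)y_2\big).$$

We claim that $|f(w)|\le\rho^{A'}$ for $w\in E$ with $\|w\|\le\rho^{1/6}$.

- On $\mathbb R^2$, this is (4.2).
- If $\operatorname{Re}w_1,\operatorname{Re}w_2\le0$, or if $w_2\in[0,a_*]$ and $\operatorname{Re}w_1\le aw_2$, apply (4.6) with $\theta=\theta(0)$ and $\mu_i=a_*-w_i$.
- If $w_2\ge a_*$ and $\operatorname{Re}w_1\le aw_2$, apply (4.6) with $\theta=\theta(t)$, $t=w_2-a_*$, $\mu_1=at+a_*-w_1$ and $\mu_2=0$.

The last part of $E$ follows by symmetry.

By (4.2), $s=\log|f|-A'\log\rho$ also satisfies $s\le\|w\|^2$ on this ball. Lemma 4.1 with $W=\rho^{1/6}$ gives $s\le2$ for $\|w\|\le\rho^{2\beta}$. The same argument applies to each pair. Thus, for every $i$ and every real $y$ with $\|y\|=O(\rho^\beta)$,

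$$|u(y+\zeta y_i)|\le C\rho^{A'}\quad\text{for }\zeta\in\mathbb C,\ |\zeta|\le\rho^{2\beta}/2.\tag{4.7}$$

*Step 4: spreading.* Use the coordinates $y=\sum\eta_iy_i$, and choose $C_1$ such that $|\eta_i|\le C_1\|y\|$. Consider the cube $|\eta_i|\le C_1\rho^\beta$. By (4.7) and Cauchy's estimates, $u$ is within $\rho^{-2p}$ of a polynomial in $\eta_i$ when the other coordinates are fixed. The degree is bounded independently of $\rho$.

On an interval, the supremum of the modulus of a polynomial of bounded degree is at most a constant times its average. Since $u\ge0$ at real points, for $r\le\rho^\beta$ we get

$$\int_{|\eta_i|\le C_1r}u\,d\eta_i\le C\frac r{\rho^\beta}\int_{|\eta_i|\le C_1\rho^\beta}u\,d\eta_i+C\rho^{\beta-2p}.$$

Apply this successively in all $2n$ coordinates, and use (4.3) to pass from $u$ to $H$. For a constant $L$, we obtain

$$S_o(r)\le C(r/\rho^\beta)^{2n}S_o(L\rho^\beta)+C\rho^{2n\beta-2p}.$$

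Since $4n\beta<2p$, this implies (2.7) with $k=2n$. □

**Remark 4.1.** The constant $\epsilon(a)$ comes from a compactness argument, so the proof gives no numerical value for $n_0(\tau)$. We also have no general criterion for cones which satisfy (1.3) but neither sign condition of Corollary 3.1.

## Appendix A. Proofs

### A.1. Proof of Lemma 2.1

Choose $\gamma>0$ such that $4\mathcal E(\pi)\ge\gamma\pi(\{0\})$ for all finitely supported $\pi$. For $V$-valued $\psi\in L^2(\phi\,dx)$, let $D_\theta(\psi)$ be the risk of $\delta+\psi$ minus the risk of $\delta$ at $\theta$. This functional is convex, and it is lower semicontinuous by Fatou's lemma.

Completing the square shows that the minimum of $\int D_\theta(\psi)\,\pi(d\theta)$ is $-4\mathcal E(\pi)$. It is attained at the Bayes estimator, which is bounded and so has finite risk everywhere.

Let $F\subset P$ be a finite set containing $0$, and let $\epsilon>0$. The set

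$$\{\psi\mid D_\theta(\psi)+\gamma1\{\theta=0\}\le\epsilon\text{ for all }\theta\in F\}$$

is nonempty. Otherwise, separation in $\mathbb R^F$ would give a probability measure $\pi$ on $F$ with $-4\mathcal E(\pi)+\gamma\pi(\{0\})\ge\epsilon$.

These sets are closed, convex and bounded, hence weakly compact. They have the finite intersection property. For any $\psi$ in their intersection, $\delta+\psi$ dominates $\delta$. □

### A.2. Proof of Lemma 3.1

We start from a contour rotation familiar from the theory of stable laws [21]. Let $\omega=e^{i\alpha\pi/4}$, $g(t)=\alpha\omega t^{\alpha-1}e^{-\omega t^\alpha}$ and $f_0=\operatorname{Re}g$. Since $\operatorname{Re}\omega>0$,

$$F_0(s):=\int_0^sf_0=1-\operatorname{Re}e^{-\omega s^\alpha}>0,\qquad F_0(\infty)=1 .$$

For $-\pi/2\le\arg t\le0$, we have $\operatorname{Re}(\omega t^\alpha)\ge|t|^\alpha\cos(\alpha\pi/4)$. As $\alpha>1$, the contour may be rotated:

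$$u_0(\eta):=\int_0^\infty e^{t\eta}f_0(t)\,dt=\operatorname{Re}\Big\{-i\int_0^\infty e^{-it\eta}g(-it)\,dt\Big\}.$$

One integration by parts gives $|u_0(\eta)|\le C/(1+|\eta|)$.

We next make the transform positive by mixing dilations. For $0<\kappa<1/2$, put

$$f_1(t)=\kappa\int_0^1f_0(t/\lambda)\lambda^{\kappa-2}d\lambda=\kappa t^{\kappa-1}\int_t^\infty f_0(v)v^{-\kappa}dv .$$

Its primitive $F_1$ is positive and tends to one. Also $f_1>0$ near zero, because $\int_0^\infty f_0v^{-\kappa}dv=\kappa\int_0^\infty F_0v^{-\kappa-1}dv>0$. Moreover $|f_1(t)|\le Ct^{\kappa-1}e^{-ct^\alpha}$. For $\eta>0$, the transform of $f_1$ is

$$u_1(\eta)=\eta^{-\kappa}\,\kappa\int_0^\eta u_0(v)v^{\kappa-1}dv .$$

Choose $v_0>0$ with $u_0\ge1/2$ on $[0,v_0]$. Then $u_1\ge1/2$ there. For $\eta\ge v_0$, we have $v_0^\kappa/2-C\kappa\le\eta^\kappa u_1(\eta)\le C$. So for small $\kappa$, $f_1$ satisfies (i)–(iii) with $k=\kappa$.

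It remains to raise the exponent. Suppose that $f$ satisfies (i)–(iii) with exponent $k$, and convolve it with $\lambda f_1(\lambda\,\cdot)$. The convolution satisfies (i), has integral one, and is positive near zero. It satisfies (iii) with exponent $k+\kappa$. Its primitive is

$$\int_0^sf(s-t)F_1(\lambda t)\,dt .$$

If $f>0$ on $(0,s_0]$, this is positive for $s\le s_0$. As $\lambda\to\infty$, it converges uniformly to $\int_0^sf$, which has a positive infimum over $s\ge s_0$. Hence (ii) holds for large $\lambda$. Finitely many repetitions give $k\ge2$. □

### A.3. Proof of Lemma 4.1

It suffices to find $\lambda=\lambda(a)\in(0,1)$ such that the hypotheses imply $s\le\|w\|^2/2$ for $\|w\|\le\lambda W$. Applying this repeatedly to $2s,4s,\dots$ proves the lemma with $\epsilon=\log2/\log(1/\lambda)$.

Suppose that no such $\lambda$ exists. Since $E$ is a cone, rescaling and taking positive parts give plurisubharmonic functions $s_j\ge0$ with $\max_{\|w\|=1}s_j>1/2$. On the ball of radius $j$, they satisfy $s_j\le\|w\|^2$ and vanish on $E$.

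Let $g=\limsup s_j$. Hartogs' lemma [9] says that if subharmonic functions are locally uniformly bounded above and have pointwise upper limit at most zero, then their positive parts tend to zero locally uniformly. So we reach a contradiction by showing that $g\equiv0$.

We have $0\le g\le\|w\|^2$, and $g=0$ on $E$. By Fatou's lemma, on a bounded domain in any complex line, $g$ is at most the integral of its boundary values against harmonic measure. We use standard facts on harmonic measure, for which see [16].

*Step 1.* For $\gamma\in(0,\pi/2)$ with $\cos\gamma\le a$, put $t_\gamma=a^{-1}e^{-i\gamma}\cos\gamma$. The point $(\zeta,t_\gamma\zeta)$ lies in $E$ when $\arg\zeta=0$, since $\operatorname{Re}t_\gamma\le a$. It also lies in $E$ when $\arg\zeta=\gamma$, since then $w_2\ge0$ and $\operatorname{Re}w_1=aw_2$.

In the sector between these rays, the arc of radius $r$ has harmonic measure $O(r^{-\pi/\gamma})=o(r^{-2})$. Hence

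$$g(\zeta,t_\gamma\zeta)=0\quad\text{for }0\le\arg\zeta\le\gamma .$$

Fix $\gamma_0<\pi/2$ with $\cos\gamma_0\le a$, and let $\zeta\ne0$ with $0\le\arg\zeta\le\gamma_0$. The function $t\mapsto|\zeta|^{-2}g(\zeta,t\zeta)$ is at most $5$ on $|t|\le2$. It vanishes on the arc $\{t_\gamma\mid\gamma_0\le\gamma<\pi/2\}$, which ends at $0$.

The endpoint of a slit is a regular boundary point. So this function tends to zero as $t\to0$, uniformly in $\zeta$. It vanishes at $t=0$ by the sub-mean inequality. The same holds for the conjugate sector. Therefore, for each fixed $w_2\in\mathbb C$,

$$g(w_1,w_2)=o(|w_1|^2)\quad\text{as }w_1\to\infty,\text{ uniformly in }|\arg w_1|\le\gamma_0.\tag{A.1}$$

*Step 2.* Suppose that $g(\cdot,w_2)$ vanishes on $\mathbb R$ and on a half-plane $\operatorname{Re}w_1\le b$. The remaining set consists of two quadrants. At a fixed point of either quadrant, harmonic measure on the arc of radius $r$ is at most $Cr^{-2}$ times angular measure. By (A.1) and dominated convergence, $g(\cdot,w_2)\equiv0$. The same rule holds with the variables interchanged.

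For real $w_2$, the definition of $E$ provides the hypotheses of this rule. So $g=0$ on $\mathbb C\times\mathbb R$, and likewise on $\mathbb R\times\mathbb C$.

Next, let $\operatorname{Re}w_1\le0$. Then $g(w_1,\cdot)$ vanishes on $\mathbb R$ and on $\operatorname{Re}w_2\le0$, and hence everywhere.

Finally, for any $w_2\in\mathbb C$, the function $g(\cdot,w_2)$ now vanishes on $\mathbb R$ and on $\operatorname{Re}w_1\le0$. Thus $g\equiv0$. □
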